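# Universal Exactness Sets for the Transformed Dual Problem in Nonsmooth Linear Convex Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask from which initial states the Moore-Penrose transformed dual problem of Dela Vega and Zheng gives the correct value. For the systems in their examples, with a quadratic terminal cost and a separable running cost minimized at zero, these are the states from which the zero control is optimal. They form a subspace if the running cost, with the constraint included, is differentiable at zero. Otherwise we construct, for each $k$, one system with constant rational coefficients and one Brownian motion such that every compact convex subset of $\mathbb R^k$ is similar to an affine section of this set of states. The result holds for every time horizon and covers the $\ell^1$ cost on a cube. For rational data we determine exactly which subsets of the unit cube occur as sections.

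**Keywords:** linear convex stochastic control, control constraints, nonsmooth running cost, transformed dual problem, universal convex set, Diophantine representation.

**AMS MSC2010:** 93E20, 49N15, 52A20, 03D35

## 1 Introduction

Linear convex (LC) stochastic control deals with a linear controlled stochastic differential equation (SDE) and a convex cost. Optimal controls can be characterized by the stochastic maximum principle, see [3], or by convex duality, see [1, 14]. These characterizations say little about the shape of the solution when the state is multidimensional and the control is constrained or its cost has a kink.

The shape is known in several cases. [12] solves cone constrained linear quadratic problems with a scalar state by extended Riccati equations. [16] treats a scalar state with an interval constraint and describes the control regions by threshold curves. [13] studies sparse stochastic controls and their relation to the $L^1$ cost.

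For multidimensional problems, Dela Vega and Zheng [5] transform the dual problem with the Moore-Penrose inverse of the matrix that multiplies the control in the diffusion. They apply this to a class of systems in which the transformed problem can be solved pointwise, and obtain the zero control in three examples. When there are more controls than states, however, the transformation discards a constraint of the dual problem. This raises a question: from which initial states is its answer still correct? We call the set of these states the *exactness set*. It is closed and convex, and one would like to know what else can be said about it.

Our main contribution is a dichotomy for this class, with quadratic terminal cost and separable running cost minimized at zero. If the running cost, including the constraint, is differentiable at zero, the exactness set is a subspace (Theorem 1). Under the standing assumption of the examples in [5] this subspace is proper, so the conclusion of [5, Sections 4.1–4.3] fails for almost every initial state. If there is a kink at zero, sections of the exactness set need have no structure beyond convexity. For each $k$, a single system with constant rational coefficients has every compact convex subset of $\mathbb R^k$, up to similarity, as a section (Theorem 4). For rational data, the sections contained in the unit cube are exactly the sets whose defining inequalities can be listed by an algorithm (Theorem 3). The state dimension in these constructions is large, and we do not try to reduce it.

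The closest work in control that we know of concerns decidability. [2] proves that boundedness of matrix products is undecidable, and [18] transfers this to switched linear systems in continuous time. [8] and [4] study the decidability of reachability under control constraints. Theorems 3 and 4 are of a different kind, since they identify the sets that occur, and undecidability follows as a corollary. In convex geometry, [10] constructs a compact convex set in $\mathbb R^{k+2}$ that is universal for $k$-dimensional sections. We borrow its idea of indexing the sections by a Cantor set on a strictly convex curve. [19] proves a comparable universality theorem for linear images of entropy and rank cones. The plan of forcing variables into a discrete set and then using Matiyasevich's theorem comes from [11], and the realization of iterated integrals by bilinear systems is classical, see [9]. The new step is Theorem 2. It uses the spectrum of the Legendre operator to turn positivity of a polynomial on the integer lattice into positivity of a bounded output of a linear SDE with one Brownian motion.

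Section 2 introduces the model and gives the criterion for exactness (Theorem 1). Section 3 states the realization theorem (Theorem 2) and describes the sections (Theorems 3 and 4). Section 4 contains examples and Section 5 concludes. Theorem 2 is proved in the Appendix.

## 2 Primal and Transformed Dual Problems

Fix $T>0$. Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$ with its augmented filtration. Controls are square integrable progressively measurable processes, and "a.e." refers to $\mathbb P\otimes\mathrm{Leb}$. Let $B,D$ be bounded progressively measurable $n\times m$ matrix processes. We assume that $D$ has rank $n$ and that $D^\dagger=D^\top(DD^\top)^{-1}$ is bounded. As in [5, Section 4], the state satisfies

$$dX=[AX+Bu]\,dt+[CX+Du]\,dW,\qquad X(0)=x\in\mathbb R^n, \tag{1}$$

where

$$C=-(D^\dagger)^\top B^\top,\qquad A=-\tfrac12C^\top C. \tag{2}$$

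We write $X^x$ for the solution with $u=0$ and set

$$N:=B(I_m-D^\dagger D)=B+C^\top D.$$

**Assumption 1.** *$K=K_1^m$ and $f(u)=\sum_{i=1}^m f_1(u_i)$, where $K_1\neq\{0\}$ is a closed interval containing $0$, and $f_1:\mathbb R\to\mathbb R$ is convex with $f_1\geq f_1(0)=0$ on $K_1$.*

Assumption 1 is in force throughout. The primal problem is

$$V(x):=\inf_u J(u),\qquad J(u):=\mathbb E\left[\int_0^T f(u)\,dt+\tfrac12|X(T)|^2\right], \tag{3}$$

where $u$ takes values in $K$. The subdifferential at zero of the constrained scalar cost is

$$\Sigma:=\{\sigma\in\mathbb R:\ \sigma v\le f_1(v)\text{ for all }v\in K_1\}. \tag{4}$$

This is a closed interval that contains $0$ and differs from $\mathbb R$. It equals $\{0\}$ if and only if $0$ is interior to $K_1$ and $f_1$ is differentiable at $0$, as in [5, Sections 4.1–4.3]. The choice $f_1(v)=|v|$, $K_1=[-1,1]$ of [5, Section 4.4] gives $\Sigma=[-1,1]$.

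Let $\phi(\beta)=\sup_{u\in K}\{u^\top\beta-f(u)\}$. The dual problem of [5] minimizes

$$\tilde\Psi=x^\top Y(0)+\mathbb E\left[\int_0^T\phi(\beta)\,dt+\tfrac12|Y(T)|^2\right]$$

over $Y(0)$ and $\beta_1$, where

$$dY=-[A^\top Y+C^\top\beta_1]\,dt+\beta_1\,dW,\qquad \beta=B^\top Y+D^\top\beta_1. \tag{5}$$

The *transformed dual problem* takes $\beta$ as a free control and sets $\beta_1=(D^\dagger)^\top(\beta-B^\top Y)$. With this $\beta_1$, the second equation in (5) holds only if

$$(I_m-D^\dagger D)\beta=N^\top Y. \tag{6}$$

Condition (6) is void when $n=m$. When $n<m$ it is the constraint that the transformation discards.

In the transformed problem, Itô's formula and (2) give

$$\tilde\Psi=x^\top Y(0)+\tfrac12|Y(0)|^2+\mathbb E\int_0^T\left[\phi(\beta)+\tfrac12|(D^\dagger)^\top\beta|^2\right]dt,$$

see [5, (35)]. Since $\phi\ge\phi(0)=0$, the minimum is $-\frac12|x|^2$, attained at $Y(0)=-x$ and $\beta=0$. The transformed problem therefore predicts $V(x)=\frac12|x|^2$. This is also $J(0)$, because $2A+C^\top C=0$. We define the *exactness set* by

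$$\mathcal E:=\{x:\ V(x)=\tfrac12|x|^2\}=\{x:\ u=0\text{ is optimal for (3)}\}. \tag{7}$$

For constant coefficients, let

$$\mathcal O:=\{x:\ N^\top M_1\cdots M_jx=0\text{ for all }0\le j<n\text{ and }M_1,\dots,M_j\in\{A,C\}\}.$$

This is the largest subspace of $\ker N^\top$ that is invariant under $A$ and $C$. Rank conditions of this type go back to [17].

**Theorem 1.** *We have $x\in\mathcal E$ if and only if*

$$-N^\top X^x\in\Sigma^m\quad\text{a.e.} \tag{8}$$

*In particular, $\mathcal E$ is closed and convex. If $\Sigma=\{0\}$, then $\mathcal E$ is a subspace, which is proper unless $N=0$ a.e., and which equals $\mathcal O$ when $B,D$ are constant.*

*Proof.* Write $X=X^x+Z^u$, where $Z^u$ solves (1) from the initial state $0$. By (2), the drift of $(X^x)^\top Z^u$ is $(X^x)^\top Nu$. Its local martingale part is a martingale by the Burkholder-Davis-Gundy inequality. Hence

$$J(u)-J(0)=\mathbb E\int_0^T\left[f(u)+u^\top N^\top X^x\right]dt+\tfrac12\mathbb E|Z^u(T)|^2. \tag{9}$$

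If (8) holds, the integrand is nonnegative and $u=0$ is optimal.

Suppose (8) fails. Since $f$ is continuous and $K$ is separable, there is $v\in K$ such that the set $\mathbb B=\{f(v)+v^\top N^\top X^x<0\}$ has positive measure. Take $u=\epsilon v1_{\mathbb B}$ with $0<\epsilon\le1$. Convexity gives $f(\epsilon v)\le\epsilon f(v)$. The right side of (9) is then at most $-c\epsilon+c'\epsilon^2$ with $c>0$, which is negative for small $\epsilon$.

We have $X^x=\Phi x$ for an invertible matrix process $\Phi$. This gives closedness and convexity, and shows that $\mathcal E=\{x:N^\top\Phi x=0\text{ a.e.}\}$ when $\Sigma=\{0\}$. This subspace is $\mathbb R^n$ only if $N=0$ a.e.

Finally, let the coefficients be constant. If $N^\top X^x\equiv0$, its drift and diffusion vanish, so $N^\top AX^x\equiv N^\top CX^x\equiv0$. Iterating and setting $t=0$ gives $x\in\mathcal O$. Conversely, a solution that starts in $\mathcal O$ stays there. $\square$

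For constant coefficients, condition (8) has a deterministic form. Let $S=A-\frac12C^2$, and let $\mathcal G_T$ be the set of products

$$e^{s_jC}e^{t_jS}\cdots e^{s_1C}e^{t_1S}e^{s_0C},\qquad j\ge0,\quad s_i\in\mathbb R,\quad t_i\ge0,\quad \sum_i t_i\le T.$$

**Proposition 1.** *Let $B,D$ be constant. Then*

$$\mathcal E=\{x:\ -N^\top Mx\in\Sigma^m\text{ for all }M\in\mathcal G_T\}. \tag{10}$$

*If $\Sigma$ is bounded and contains $0$ in its interior, then $\mathcal E$ is a neighbourhood of $0$ if and only if the group $(e^{sC})_{s\in\mathbb R}$ is bounded on $\mathbb R^n/\mathcal O$.*

*Proof.* We use the pathwise representation of [6]. For a bounded measurable function $w$, let $\Phi^w$ solve $\dot\Phi^w=e^{-wC}Se^{wC}\Phi^w$ with $\Phi^w(0)=I_n$. Itô's formula gives $X^x(t)=e^{W(t)C}\Phi^W(t)x$.

Fix $t>0$. By Gronwall's inequality, $e^{aC}\Phi^w(t)$ is continuous in $(a,w)$ when $w$ converges boundedly almost everywhere. Its values at step functions $w$ are the products above with $\sum t_i=t$. Continuous functions are uniform limits of step functions. Conversely, every pair $(a,w)$ with $w$ a step function is a limit of pairs $(w_l(t),w_l)$ with $w_l$ continuous and $w_l(0)=0$. Since Wiener measure has full support and $\Sigma$ is closed, (8) is equivalent to the condition in (10).

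For the second claim, we work on $\mathbb R^n/\mathcal O$. If the group is bounded, choose a norm that it preserves. Then $\|M\|\le e^{T\|S\|}$ on $\mathcal G_T$, and (10) holds for all small $x$. Conversely, suppose $\mathcal E$ is a neighbourhood of $0$. Then $\|x\|_*=\sup_{M\in\mathcal G_T}|N^\top Mx|$ is finite. It vanishes exactly on $\mathcal O$, by (10) and Theorem 1 applied with $\Sigma=\{0\}$. It is therefore a norm on the quotient, and $e^{sC}$ preserves it because $\mathcal G_Te^{sC}=\mathcal G_T$. $\square$

## 3 Sections of the Exactness Set

From now on, except in the second example of Section 4.1, the coefficients are constant. Given $C\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, put

$$m=n+1,\qquad D=[\,I_n\ \ 0\,],\qquad B=[\,-C^\top\ \ b\,]. \tag{11}$$

Then (2) holds with this $C$, and $N=[\,0\ \ b\,]$. Condition (8) becomes $-b^\top X^x\in\Sigma$. We call (11) a *rational system* if $C$ and $b$ have rational entries.

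The next theorem is the main technical step.

**Theorem 2.** *Let $P_0,\dots,P_k$ be polynomials in $r$ variables with rational coefficients. There exist a rational system and nonzero, mutually orthogonal vectors $\xi_0,\dots,\xi_k\in\mathbb Q^n$ of equal length with the following properties. For $y\in\mathbb R^{k+1}$, write $P_y=\sum y_iP_i$ and $G_y=b^\top X^x$, where $x=\sum y_i\xi_i$.*

*(a) Almost surely, $|G_y(t)|\le\max_i|y_i|$ for all $t\ge0$.*

*(b) If $P_y\ge0$ on $\mathbb Z^r$, then almost surely $G_y(t)\ge0$ for all $t\ge0$.*

*(c) If $P_y$ is negative at some point of $\mathbb Z^r$, then $\mathbb P(G_y(t)<0)>0$ for every $t>0$.*

*(d) The group $(e^{sC})_{s\in\mathbb R}$ is bounded on $\mathbb R^n/\mathcal O$.*

*Proof.* See the Appendix. $\square$

A subset of $\mathbb Z^{k+1}$ is recursively enumerable if an algorithm can list its elements. We call $Q\subseteq\mathbb R^k$ an *enumerable convex set* if

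$$Q=\Big\{y:\ a_0+\sum_{i=1}^ka_iy_i\ge0\text{ for all }a\in\mathcal R\Big\} \tag{12}$$

for some recursively enumerable $\mathcal R\subseteq\mathbb Z^{k+1}$. We use the Davis-Putnam-Robinson-Matiyasevich theorem [15] in the following form: for every such $\mathcal R$ there is a polynomial $\Pi$ with integer coefficients such that $a\in\mathcal R$ if and only if $\Pi(a,z)=0$ for some integer vector $z$.

An affine map $L:\mathbb R^k\to\mathbb R^n$ is a *similarity* if it multiplies all distances by the same positive constant.

**Theorem 3.** *Suppose $\Sigma\ne\{0\}$, and let $Q\subseteq[-1,1]^k$.*

*(i) If $Q$ is an enumerable convex set, there are a rational system and a similarity $L$ such that $L^{-1}(\mathcal E)=Q$ for every $T>0$. If the finite endpoints of $\Sigma$ are rational, $L$ has rational coefficients. If $\Sigma$ is bounded and contains $0$ in its interior, $\mathcal E$ is a neighbourhood of $0$.*

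*(ii) Conversely, suppose that $B$, $D$, $T$, the finite endpoints of $\Sigma$ and the coefficients of an affine map $L$ are rational. If $Q=L^{-1}(\mathcal E)$, then $Q$ is an enumerable convex set.*

*Proof.* (i) Let $\mathcal R$ be as in (12), and let $\Pi$ represent it. Define polynomials in $(a,z)$ by

$$P_0=a_0+(a_0^2+\dots+a_k^2)\,\Pi(a,z)^2,\qquad P_i=a_i\quad(1\le i\le k).$$

We claim that $y\in Q$ if and only if $P_{(1,y)}\ge0$ at all integer points.

Let $y\in Q$ and let $(a,z)$ be an integer point. If $\Pi(a,z)=0$, then $a\in\mathcal R$ and $P_{(1,y)}=a_0+\sum a_iy_i\ge0$. Otherwise $\Pi(a,z)^2\ge1$, and

$$\Big|a_0+\sum_{i=1}^k a_iy_i\Big|\le\sum_{i=0}^k|a_i|\le\sum_{i=0}^ka_i^2$$

gives $P_{(1,y)}\geq0$ again. If $y\notin Q$, choose $a\in\mathcal R$ whose inequality is violated and $z$ with $\Pi(a,z)=0$. Then $P_{(1,y)}(a,z)<0$. This proves the claim.

Apply Theorem 2 to these polynomials. Add one coordinate to the resulting system by replacing $C$ with $\mathrm{diag}(C,0)$ and $b$ with $(b,1)$. The new coordinate is constant when $u=0$, and (d) remains true.

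Since $\Sigma$ is neither a point nor the whole line, it has a finite endpoint $\sigma$, and there is a rational $\epsilon\ne0$ with $\sigma+\epsilon\in\Sigma$. Thus $\sigma+\epsilon s$ lies in $\Sigma$ for $0\le s\le1$ and outside $\Sigma$ for $s<0$. Define

$$L(y)=-\Big(\epsilon\xi_0+\epsilon\sum_{i=1}^ky_i\xi_i,\ \sigma\Big).$$

This is a similarity, and in the enlarged system

$$-b^\top X^{L(y)}(t)=\sigma+\epsilon\,G_{(1,y)}(t).$$

If $y\in Q$, then $0\le G_{(1,y)}\le1$ by (a) and (b), so (8) holds. If $y\notin Q$, then (8) fails by (c), whatever the value of $T$. The last two assertions follow from the formula for $L$, and from (d) and Proposition 1.

(ii) By continuity, it suffices in (10) to take products with rational $s_i,t_i$. Hence $Q$ is defined by a sequence of inequalities $\gamma_0+\sum\gamma_iy_i\ge0$ whose coefficients an algorithm can compute to any accuracy.

Let $\mathcal R$ consist of the inequalities defining $[-1,1]^k$ and of all $a\in\mathbb Z^{k+1}$ such that

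$$ca_0-\gamma_0>\sum_{i=1}^k|ca_i-\gamma_i|$$

for some rational $c>0$ and some $\gamma$ in the sequence. A strict inequality between computable numbers can be confirmed in finitely many steps, so $\mathcal R$ is recursively enumerable. For each such $a$ we have $c(a_0+\sum a_iy_i)>\gamma_0+\sum\gamma_iy_i$ on the cube, so its inequality is valid on $Q$. A point of the cube outside $Q$ violates some $\gamma$ strictly. It then violates an $a\in\mathcal R$ for which $ca$ is close enough to $\gamma$. Hence (12) holds. $\square$

There are only countably many enumerable convex sets. Moving the section along a parabola produces all the other compact convex sets.

**Theorem 4.** *Suppose $\Sigma\ne\{0\}$ and let $k\ge1$. There are a rational system and a similarity $L:\mathbb R^{k+2}\to\mathbb R^n$ with the following property. For every compact convex set $Q\subseteq[-1,1]^k$ there is $\theta\in[0,1]$ such that, for every $T>0$,*

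$$\{y\in\mathbb R^k:\ L(y,\theta,\theta^2)\in\mathcal E\}=Q.$$

*In particular, every compact convex subset of $\mathbb R^k$ is similar to an affine section of this one set $\mathcal E$.*

*Proof.* Let $\ell_1,\ell_2,\dots$ be a computable list of all affine functions on $\mathbb R^k$ with rational coefficients whose absolute values sum to at most $1$. Then $|\ell_i|\le1$ on the cube. For a word $\omega\in\{0,1\}^i$, let $I_\omega$ be the closed interval of length $3^{-i}$ with left endpoint $\sum_{j\le i}2\omega_j3^{-j}$. Distinct words of length $i$ give intervals at distance at least $3^{-i}$.

Let $Q^*$ be the set of $(y,\theta,\vartheta)\in[-1,1]^{k+2}$ such that

$$\ell_i(y)+9^i(\vartheta-2\rho\theta+\rho^2)\ge0 \tag{13}$$

for all $i\ge1$, all $\omega\in\{0,1\}^i$ with $\omega_i=1$, and all rational $\rho\in I_\omega$. Clearing denominators shows that $Q^*$ is an enumerable convex set. Theorem 3 gives a rational system and a similarity $L$ with $L^{-1}(\mathcal E)=Q^*$.

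Given $Q$, put $\omega_i^Q=1$ if $\ell_i\ge0$ on $Q$, and $\omega_i^Q=0$ otherwise. Let $\theta=\sum_i2\omega_i^Q3^{-i}$ and $\vartheta=\theta^2$. Then (13) reads

$$\ell_i(y)+9^i(\theta-\rho)^2\ge0.$$

If $\omega_i^Q=0$, every $\rho$ allowed at level $i$ satisfies $|\theta-\rho|\ge3^{-i}$, so these inequalities hold on the whole cube. If $\omega_i^Q=1$, then $\theta$ is a limit of allowed values of $\rho$, and the inequalities at level $i$ are together equivalent to $\ell_i(y)\ge0$. The section is therefore the intersection of the cube with all rational closed half-spaces containing $Q$. By strict separation, this is $Q$. $\square$

**Corollary 1.** *Suppose $\Sigma\ne\{0\}$ and its finite endpoints are rational. There is a fixed rational system such that, for any $T>0$, no algorithm decides for $x\in\mathbb Q^n$ whether $x\in\mathcal E$.*

*Proof.* Let $H$ be a recursively enumerable set of positive integers that is not decidable. Apply Theorem 3 to

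$$Q=\Big\{y\in[-1,1]^2:\ y_2-\frac{2y_1}{i}+\frac1{i^2}\ge\frac1{i^2(i+1)^2}\text{ for all }i\in H\Big\}.$$

For $j\ne i$ we have $|1/j-1/i|\ge1/(i(i+1))$. Hence $L(1/j,1/j^2)\in\mathcal E$ if and only if $j\notin H$. $\square$

**Remark 1.** *For $k\ge2$, the value function of the system in Theorem 4 is not definable in any o-minimal expansion of the real field. Otherwise every affine section of $\mathcal E$ would be definable by (7), whereas some section has a countably infinite set of extreme points. In particular, $V$ has no finite formula built from algebraic operations, exponentials, logarithms and case distinctions.*

**Remark 2.** *The noise is essential. For a deterministic system $\dot X=AX+Bu$ with arbitrary constant matrices and cost (3), the argument of Theorem 1 shows that $u=0$ is optimal if and only if*

$$-B^\top e^{(T-t)A^\top}e^{TA}x\in\Sigma^m\quad\text{for all }t\in[0,T].$$

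*This set of states is definable in the o-minimal structure of restricted analytic functions, see [7]. It therefore has no section with a countably infinite set of extreme points.*

## 4 Examples

### 4.1 Zero running cost

Let $f_1=0$ and $K_1=[-1,1]$, so that $\Sigma=\{0\}$. Take (11) with $n=2$, $C=0$ and $b=(1,0)^\top$. Then

$$dX_1=u_3\,dt+u_1\,dW,\qquad dX_2=u_2\,dW.$$

Jensen's inequality gives

$$V(x)=\tfrac12\big((|x_1|-T)^+\big)^2+\tfrac12x_2^2,$$

with equality attained by $u_1=u_2=0$ and a constant $u_3$. The transformed dual problem predicts $\frac12|x|^2$, which is correct only on the line $x_1=0$.

In the example with random coefficients in [5, Section 4.3], we have

$$N^\top X^x=\tfrac13\sin W\,(X_1^x+X_2^x)\,(1,1,-1)^\top.$$

The sum $X_1^x+X_2^x$ solves a scalar homogeneous linear SDE, so it vanishes only if it starts at zero. By Theorem 1, the zero control is optimal exactly when $x_1+x_2=0$.

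### 4.2 Nonsmooth running cost in the plane

Let $f_1(v)=|v|$ and $K_1=[-1,1]$. Take (11) with $n=2$ and $b=(1,0)^\top$. Formula (10) gives the following sets.

- If $C=0$, then $\mathcal E$ is the strip $|x_1|\le1$.
- If $C$ is the rotation by a right angle, then $S=0$ and $\mathcal E$ is the unit disc.
- If $C=cI_2$ with $c\ne0$, then $\mathcal E$ is the line $x_1=0$.

Thus an arbitrarily small noise can collapse the strip to a line, in agreement with Proposition 1.

### 4.3 Infinitely many corners

Keep the cost of Section 4.2. Apply Theorem 2 to $P_0=1$, $P_1=z$ and $P_2=z^2$, and define $L$ as in the proof of Theorem 3. Within the square $[-1,1]^2$, the section $L^{-1}(\mathcal E)$ is given by

$$y_2+\frac{y_1}j+\frac1{j^2}\ge0,\qquad j\in\mathbb Z\setminus\{0\}.$$

It has a corner at $\big(-\frac1j-\frac1{j+1},\frac1{j(j+1)}\big)$ for every $j\ge2$, and these corners accumulate at the origin. This example is explicit and does not use a Diophantine representation.

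## 5 Conclusions

We have determined where the transformed dual problem of [5] is exact for the system (1)–(2) with the cost (3) under Assumption 1. The answer is a subspace when the constrained running cost is differentiable at zero. When it has a kink, one system with constant rational coefficients can have all compact convex sets of a given dimension as sections, up to similarity. These results concern exact optimality and do not rule out numerical approximation of the value function. We do not know the smallest state dimension in which universality occurs, nor which sets arise as sections through interior points of $\mathcal E$.

## Appendix: Proof of Theorem 2

We first construct a functional of a deterministic path with the required sign (Steps 1–3). We then realize it as the output of a linear SDE (Step 4) and bring that SDE into the form (2) (Step 5).

*Proof.* **Step 1. Iterated integrals.** Let $\lambda_l=l(l+1)$ and $\Lambda=\{\lambda_l:l\ge0\}$. The numbers $\lambda_l$ are even and $(\lambda_{l+1}-\lambda_l)/2=l+1$. Hence the half differences of elements of $\Lambda$ are exactly the integers. Put $q=2r$ and

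$$\tilde P_y(v_1,\dots,v_q)=P_y\Big(\frac{v_1-v_2}2,\dots,\frac{v_{q-1}-v_q}2\Big).$$

Then $P_y\ge0$ on $\mathbb Z^r$ if and only if $\tilde P_y\ge0$ on $\Lambda^q$. Let $\delta\ge1$ bound the degrees of $P_0,\dots,P_k$, and set $R=2\delta$ and $\bar\nu=q(R+2)$.

For $p\ge1$, let $\mathcal I_p$ be the rational span of the functionals

$$F(t;w)=\int_{0<s_1<\dots<s_p<t}\ \prod_{i=1}^p\cos(\nu_iw(s_i))\,ds,\qquad \nu_i\in\{0,\dots,\bar\nu\}, \tag{14}$$

defined for measurable $w:[0,t]\to\mathbb R$. Put $\mathcal I_0=\mathbb Q$. We use the following facts.

- The functional $t$ belongs to $\mathcal I_1$, and integration in time maps $\mathcal I_p$ into $\mathcal I_{p+1}$.
- We have $\mathcal I_p\mathcal I_{p'}\subseteq\mathcal I_{p+p'}$, by splitting a product of two simplices according to the order of the variables.
- Each $F\in\mathcal I_p$ satisfies $|F(t;w)|\le c_Ft^p$, and $F(t;\cdot)$ is continuous in $L^1(0,t)$.

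**Step 2. The Legendre functional.** Label the frequencies $1,\dots,\bar\nu$ as $\nu_{j,i}$, where $1\le j\le q$ and $0\le i\le R+1$. Put

$$\zeta_{j,i}(s)=\int_0^s\cos(\nu_{j,i}w(\rho))\,d\rho.$$

For fixed $t>0$, define $g_j\in C^R[0,t]$ by

$$g_j(s)=\sum_{i=0}^R\zeta_{j,i}(t)\,t^{R-i}s^i+\int_0^s\frac{(s-\rho)^{R-1}}{(R-1)!}\,\zeta_{j,R+1}(\rho)\,d\rho. \tag{15}$$

Let $\mathcal Lg=-(s(t-s)g')'$ be the Legendre operator on $[0,t]$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(0,t)$. Writing $\tilde P_y(v)=\sum_\alpha c_\alpha(y)v^\alpha$, define

$$F_y(t;w)=\sum_\alpha c_\alpha(y)\prod_{j=1}^q\langle g_j,\mathcal L^{\alpha_j}g_j\rangle. \tag{16}$$

This is linear in $y$, say $F_y=\sum y_iF_i$.

We check that each $F_i$ belongs to $\mathcal I_h$, where $h=q(2R+3)$. For $c\le R$, the derivative $g_j^{(c)}(s)$ is a finite sum of products $F(t;w)F'(s;w)$ with $F\in\mathcal I_a$, $F'\in\mathcal I_{a'}$ and $a+a'=R+1-c$. By induction, $\mathcal L^pg_j$ is an integer combination of terms $t^as^{a'}g_j^{(c)}(s)$ with $a+a'=c\le2p$. Step 1 now gives $\langle g_j,\mathcal L^pg_j\rangle\in\mathcal I_{2R+3}$ for $0\le p\le\delta$, and the assertion follows.

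Let $(e_l)_{l\ge0}$ be the orthonormal basis of Legendre polynomials on $[0,t]$, so that $\mathcal Le_l=\lambda_le_l$. The weight $s(t-s)$ vanishes at both ends, so $\mathcal L$ is symmetric on $C^2[0,t]$ without any boundary condition. Hence $\langle\mathcal L^pg_j,e_l\rangle=\lambda_l^p\langle g_j,e_l\rangle$ for $p\le\delta$. Parseval's identity yields

$$F_y(t;w)=\sum_{l_1,\dots,l_q\ge0}\tilde P_y(\lambda_{l_1},\dots,\lambda_{l_q})\prod_{j=1}^q\langle g_j,e_{l_j}\rangle^2. \tag{17}$$

The series converges absolutely, since for each monomial it is a product of convergent series with nonnegative terms. If $P_y\ge0$ on $\mathbb Z^r$, it follows that $F_y(t;w)\ge0$ for all $t$ and $w$.

**Step 3. A path with negative value.** Suppose $\tilde P_y(\lambda_{l_1},\dots,\lambda_{l_q})<0$, and fix $t>0$. Formulas (15)–(17) make sense for any $\zeta\in C([0,t];\mathbb R^{\bar\nu})$. The map $\zeta\mapsto g_j\in C^R[0,t]$ is bounded and linear, so (16) is continuous in $\zeta$ for the uniform norm.

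Define a polynomial path $\zeta^*$ with $\zeta^*(0)=0$ by

$$\zeta^*_{j,i}(s)=\frac{e_{l_j}^{(i)}(0)}{i!\,t^{R-i+1}}\,s\quad(0\le i\le R),\qquad \zeta^*_{j,R+1}(s)=e_{l_j}^{(R)}(s)-e_{l_j}^{(R)}(0).$$

By Taylor's formula, this path gives $g_j=e_{l_j}$. By (17), the value of (16) at $\eta\zeta^*$ is $\eta^{2q}\tilde P_y(\lambda_{l_1},\dots,\lambda_{l_q})<0$ for every $\eta>0$.

Let $\Delta$ be the convex hull of the curve $a\mapsto(\cos(\nu_{j,i}a))_{j,i}$. The origin is interior to $\Delta$. Otherwise a supporting or separating hyperplane would give a nonzero, nonnegative cosine polynomial with mean zero. Fix $\eta>0$ so small that $\eta\dot\zeta^*(s)\in\Delta$ for all $s\in[0,t]$.

Divide $[0,t]$ into $J$ equal intervals. On each interval the mean of $\eta\dot\zeta^*$ lies in $\Delta$, so it is a finite convex combination of points of the curve. Let $w$ take the corresponding values of $a$ on the corresponding fractions of the interval. The path $\zeta$ produced by this step function agrees with $\eta\zeta^*$ at the grid points. All coordinates of both paths are $1$-Lipschitz, so they differ by at most $2t/J$. Hence $F_y(t;w)<0$ for large $J$.

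By continuity in $L^1$, the same inequality holds for some continuous $w$ with $w(0)=0$, and then on a uniform neighbourhood of that path.

**Step 4. A linear SDE with diagonalizable drift.** Let

$$\tau(a)=(1,\cos a,\sin a,\dots,\cos\bar\nu a,\sin\bar\nu a)^\top.$$

Then $\tau'=\Theta\tau$, where $\Theta$ is a skew-symmetric integer matrix with eigenvalues $\mathrm il$, $l\in\mathbb Z$, $|l|\le\bar\nu$. Put $\mu=h^2\bar\nu^2$. Define $Z_0=1$ and

$$dZ_p=[\tau(W)\otimes Z_{p-1}-\mu pZ_p]\,dt,\qquad Z_p(0)=0,\qquad 1\le p\le h.$$

For $0\le p\le h$, set $U_p=\tau(W)^{\otimes(h-p)}\otimes Z_p$. Let $\Theta_p$ be the sum of the operators that apply $\Theta$ to one of the first $h-p$ tensor factors. With $U_{-1}=0$, Itô's formula gives

$$dU_p=\big[U_{p-1}+(\tfrac12\Theta_p^2-\mu pI)U_p\big]dt+\Theta_pU_p\,dW. \tag{18}$$

Thus $U=(U_0,\dots,U_h)$ solves $dU=A_0U\,dt+C_0U\,dW$ with rational matrices and a nonzero rational initial state. The matrix $C_0$ is skew-symmetric.

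The matrix $A_0$ is block triangular. Its $p$th diagonal block is symmetric, with eigenvalues of the form $-\mu p-l^2/2$, where $l\in\mathbb Z$ and $|l|\le h\bar\nu$. These lie in $[-\mu p-\mu/2,-\mu p]$, so different blocks have disjoint spectra. The product of the minimal polynomials of the blocks annihilates $A_0$ and has simple rational roots. Therefore $A_0$ is diagonalizable over $\mathbb Q$.

Solving for $Z_h$ gives

$$U_h(t)=e^{-\mu ht}\int_{0<s_1<\dots<s_h<t}e^{\mu(s_1+\dots+s_h)}\,\tau(W(s_h))\otimes\dots\otimes\tau(W(s_1))\,ds.$$

Change each variable by $\kappa(s)=(e^{\mu s}-1)/\mu$ and compare with (14). Since $F_i\in\mathcal I_h$, there are rational vectors $b_i$ such that

$$b_i^\top U(t)=e^{-\mu ht}F_i\big(\kappa(t);W\circ\kappa^{-1}\big). \tag{19}$$

The right side is bounded by a constant independent of $t$ and of the path, because $e^{-\mu t}\kappa(t)\le1/\mu$.

**Step 5. Reduction to the form (2).** After a rational change of basis, we may assume that $A_0$ is diagonal. Identity (19) persists with new rational vectors $b_i$, and the group $e^{sC_0}$ remains bounded.

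Choose a positive integer $\gamma$ such that

$$\Xi=2\gamma I-2A_0-C_0^\top C_0$$

is positive definite. Completing squares writes the quadratic form of $\Xi$ as a sum of squares of rational linear forms with positive rational weights. Each weight is a sum of four rational squares, by Lagrange's theorem. Hence $\Xi=\tilde C^\top\tilde C$ for a rectangular rational matrix $\tilde C$. Define the square matrix

$$C_1=\begin{bmatrix}C_0&0\\ \tilde C&0\end{bmatrix},\qquad\text{so that}\qquad-\tfrac12C_1^\top C_1=\begin{bmatrix}A_0-\gamma I&0\\0&0\end{bmatrix}.$$

The solution of $dX=-\frac12C_1^\top C_1X\,dt+C_1X\,dW$ starting at $(U(0),0)$ has first block $e^{-\gamma t}U(t)$.

Let $C$ be block diagonal with $k+1$ copies of $C_1$, numbered $0,\dots,k$. Let $\xi_i$ equal $(U(0),0)$ in copy $i$ and zero elsewhere. These vectors are nonzero, orthogonal and of equal length. Let $b$ equal $\eta_0(b_i,0)$ in copy $i$, where $\eta_0>0$ is rational. By (19),

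$$G_y(t)=\eta_0\,e^{-(\gamma+\mu h)t}\,F_y\big(\kappa(t);W\circ\kappa^{-1}\big).$$

Property (a) holds for $\eta_0$ small enough, and (b) follows from Step 2. The law of $W\circ\kappa^{-1}$ has full support among the continuous paths on $[0,\kappa(t)]$ that start at zero, so (c) follows from Step 3.

Finally, the second blocks of the $k+1$ copies form a subspace annihilated by $A$, $C$ and $b^\top$. This subspace lies in $\mathcal O$, and on the quotient by it $C$ acts as $k+1$ copies of $C_0$. Hence $e^{sC}$ is bounded on $\mathbb R^n/\mathcal O$, which is (d). $\square$

## References

[1] J. M. Bismut, *Conjugate convex functions in optimal stochastic control*, Journal of Mathematical Analysis and Applications, 44 (1973), pp. 384–404.

[2] V. D. Blondel and J. N. Tsitsiklis, *The boundedness of all products of a pair of matrices is undecidable*, Systems & Control Letters, 41 (2000), pp. 135–140.

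[3] A. Cadenillas and I. Karatzas, *The stochastic maximum principle for linear, convex optimal control with random coefficients*, SIAM Journal on Control and Optimization, 33 (1995), pp. 590–624.

[4] M. Dantam and A. Pouly, *On the decidability of reachability in continuous time linear time-invariant systems*, arXiv:2006.09132, (2020).

[5] E. J. C. Dela Vega and H. Zheng, *Duality method for multidimensional nonsmooth constrained linear convex stochastic control*, Journal of Optimization Theory and Applications, 199 (2023), pp. 80–111.

[6] H. Doss, *Liens entre équations différentielles stochastiques et ordinaires*, Annales de l'Institut Henri Poincaré B, 13 (1977), pp. 99–125.

[7] L. van den Dries, *A generalization of the Tarski-Seidenberg theorem, and some nondefinability results*, Bulletin of the American Mathematical Society, 15 (1986), pp. 189–193.

[8] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell, *On the decidability of reachability in linear time-invariant systems*, arXiv:1802.06575, (2018).

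[9] M. Fliess, *Fonctionnelles causales non linéaires et indéterminées non commutatives*, Bulletin de la Société Mathématique de France, 109 (1981), pp. 3–40.

[10] R. Grząślewicz, *A universal convex set in Euclidean space*, Colloquium Mathematicum, 45 (1981), pp. 41–44.

[11] H. Hatami and S. Norine, *Undecidability of linear inequalities in graph homomorphism densities*, Journal of the American Mathematical Society, 24 (2011), pp. 547–565.

[12] Y. Hu and X. Y. Zhou, *Constrained stochastic LQ control with random coefficients, and application to portfolio selection*, SIAM Journal on Control and Optimization, 44 (2005), pp. 444–466.

[13] K. Ito, T. Ikeda, and K. Kashima, *Sparse optimal stochastic control*, arXiv:2109.07716, (2021).

[14] Y. Li and H. Zheng, *Constrained quadratic risk minimization via forward and backward stochastic differential equations*, SIAM Journal on Control and Optimization, 56 (2018), pp. 1130–1153.

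[15] Y. V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.

[16] L. Miao and L. Bai, *Stochastic linear-quadratic control with interval constraints*, arXiv:2612.12381, (2026).

[17] S. Peng, *Backward stochastic differential equation and exact controllability of stochastic control systems*, Progress in Natural Science, 4 (1994), pp. 274–284.

[18] I. O. Shevchenko, J. Liu, and X. Liu, *Uniform stability of continuous-time switched linear systems is undecidable*, arXiv:2612.44214.

[19] *Universal linear images of entropy and rank cones*, preprint, arXiv:2612.24922, (2026).
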